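\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\DL}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\DLu}[1]{\ensuremath{\mathcal{#1}^u}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Ng}{\mathcal{N}}
\newcommand{\Can}{\mathcal{C}}
\newcommand{\Sy}{\mathfrak{S}}
\newcommand{\SA}{\mathfrak{A}}
\newcommand{\SB}{\mathfrak{B}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Some}{\mathsf{Some}}
\newcommand{\Ex}{\mathsf{Ex}}
\newcommand{\up}{{\uparrow}}
\newcommand{\TwoExp}{2-\textsc{ExpTime}}

\title{The Existence of Uniform Interpolants is Decidable in \DL{ALCHIQ}\\
and \TwoExp-Complete in \DL{ALCHI} and \DLu{ALCQI}}
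\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lutz and Wolter proved that it is \TwoExp-complete to decide whether an \DL{ALC}-TBox has a uniform interpolant for a given signature. We show that the problem is decidable in \DL{ALCHIQ}, which adds role hierarchies, inverse roles, and number restrictions, and that it is \TwoExp-complete in \DL{ALCHI}. It is also \TwoExp-complete in the extensions of \DL{ALC}, \DL{ALCI}, and \DL{ALCQI} with the universal role. In each case the interpolant is sought in the logic of the TBox, and both concept and role names may be forgotten. For those of these logics that lack number restrictions, we construct an interpolant of at most triple exponential size whenever one exists. The exact complexity for \DL{ALCHIQ} remains open.
\end{abstract}

\section{Introduction}

A description logic (DL) TBox often uses many more symbols than a particular application needs or is allowed to see. A \emph{uniform interpolant} of a TBox $\T$ for a signature $\Sigma$ is a TBox over $\Sigma$ with the same $\Sigma$-consequences as $\T$. It can replace $\T$ when an ontology is reused, summarized, or published in part, and constructing it is known as \emph{forgetting} the symbols outside $\Sigma$. The $\Sigma$-consequences of $\T$ need not be finitely axiomatizable, so one first has to find out whether a uniform interpolant exists.

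For \DL{ALC}, Lutz and Wolter~\cite{LW11} showed that this problem is \TwoExp-complete and gave tight triple exponential bounds on the size of interpolants. They expected their approach to extend to inverse roles and number restrictions. Later work settled complexity and size for \DL{EL}~\cite{LSW12,NR14}, and \DL{EL} and \DL{ALC} are the two cases covered by the decidability theorem of a recent survey~\cite{JKK25}. For more expressive DLs there are resolution procedures, which avoid the existence problem by admitting fixpoints in the result~\cite{KS13,KS14}. Conservative extensions are decidable in \DL{ALCQI}~\cite{LWW07}, but verifying a candidate does not bound the search for one. With nominals, the existence of uniform interpolants for formulas is undecidable~\cite{JKW26}.

Role hierarchies share one source of difficulty with nominals. A forgotten subrole of $r_1$ and $r_2$ can force an $r_1$-successor and an $r_2$-successor to satisfy the same concepts, and ordinary tree automata cannot make such comparisons. Already in \DL{ALCH}, this makes depth-restricted uniform interpolants non-elementary in size~\cite{JKW25}. With inverse roles, the comparison involves the whole interpretation rather than two subtrees. The universal role $u$ causes a different problem: a TBox can then make demands that depend on what occurs in other connected components. Our main result deals with both features.

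\begin{theorem}\label{thm:main}
Deciding whether an $\Lg$-TBox has a uniform interpolant in $\Lg$ for a given signature is
\begin{enumerate}
\item decidable and \TwoExp-hard for $\Lg=\DL{ALCHIQ}$;
\item \TwoExp-complete for $\Lg\in\{\DL{ALCI},\DL{ALCQI},\DL{ALCHI},\DLu{ALC},\DLu{ALCI},\DLu{ALCQI}\}$.
\end{enumerate}
Numbers may be coded in binary. In \DL{ALCI}, \DL{ALCHI}, \DLu{ALC}, and \DLu{ALCI}, a uniform interpolant of at most triple exponential size can be computed if one exists.
\end{theorem}

The upper bounds rest on (i)~an automata-based test of whether a sequence of local approximations becomes stationary; (ii)~characterizations of interpolant existence in terms of that test; and (iii)~structure theorems for role hierarchies. Step~(iii) is the central one. It shows that if an interpolant exists, then comparisons between neighbours are needed only in finitely many kinds of connected interpretations, whose descriptions have computably bounded size.

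Several ideas come from earlier work. Approximation by role depth and pumping with sets of types are from~\cite{LW11}, and sets of types realized in bisimilar points also underlie~\cite{AJMOW23}. Step~(i) is related to boundedness of fixpoints~\cite{BOW14} and to local testability of tree languages~\cite{PS11}. It uses the cover that shows trees to have asymptotic dimension one~\cite{Gro93}, and annotations in the style of~\cite{Var98}. The lower bound combines the error-guessing technique of~\cite{GLW06} with the infinite path used in~\cite{LW11}. Proofs are collected in the appendix.

\section{Getting Started}\label{sec:start}

A \emph{role} is a role name $r$ or its inverse $r^-$. \DL{ALCQI}-concepts are given by
\[
C,D \longrightarrow \top\mid A\mid \neg C\mid C\sqcap D\mid (\geq n\ r\ C),
\]
where $A$ is a concept name and $r$ a role. We use the standard semantics and abbreviations~\cite{BHLS17}. \DL{ALCI} admits only $n=1$, written $\exists r.C$, and \DL{ALC} also disallows inverses. A TBox is a finite set of concept inclusions $C\sqsubseteq D$. The letter \DL{H} indicates that it may also contain role inclusions $r\sqsubseteq s$. The superscript $u$ adds concepts $\exists u.C$, which hold everywhere if $C$ is non-empty and nowhere otherwise. The symbol $u$ is logical: it belongs to no signature and does not count towards role depth.

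\begin{definition}
Let $\T$ be an $\Lg$-TBox and $\Sigma\subseteq\mathsf{sig}(\T)$. Let $\Gamma$ be the set of all $\Lg$-inclusions over $\Sigma$ entailed by $\T$. A \emph{uniform $\Sigma$-interpolant} of $\T$ in $\Lg$ is a finite subset of $\Gamma$ that entails $\Gamma$.
\end{definition}

From now on $\T$, $\Sigma$, and $\Gamma$ are as in this definition, and we simply say \emph{interpolant}. We assume that $\T$ is satisfiable. If $\Lg$ has role inclusions, we assume that $\T$ contains all those between its roles that it entails. Otherwise $r\sqsubseteq s$ means $r=s$. Two elements are \emph{($k$-)equivalent} if they satisfy the same $u$-free $\Sigma$-concepts of $\Lg$ (of role depth at most $k$).

\begin{example}\label{ex:start}
(i) Let $\T=\{A\sqsubseteq\exists s.B,\ B\sqsubseteq\exists r.B\}$ and $\Sigma=\{A,r\}$. In \DL{ALC}, the empty TBox is an interpolant. In \DLu{ALC}, an interpolant would have to entail $A\sqsubseteq\exists u.\exists r.\cdots\exists r.\top$ for paths of every length.

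(ii) Let $\T$ consist of $s\sqsubseteq r_1$, $s\sqsubseteq r_2$, and inclusions saying that $s,r_1,r_2$ are bijections. Let $\Sigma=\{r_1,r_2\}$. Then $r_1=r_2$ in every model. Nevertheless, saying that $r_1$ and $r_2$ are bijections gives an interpolant in \DL{ALCHIQ}, since all elements of all interpretations with this property are equivalent.
\end{example}

For a role $s$, let $\up s$ be the set of $\Sigma$-roles $r$ with $s\sqsubseteq r$. A \emph{label} is a non-empty set of $\Sigma$-roles that is upward closed under $\sqsubseteq$. It is \emph{principal} if it equals $\up r$ for a $\Sigma$-role $r$, and \emph{atomic} if it is not the disjoint union of two labels. Without role inclusions, both notions mean that the label is a singleton.

A \emph{forest} is a $\Sigma$-interpretation that satisfies the role inclusions in $\Gamma$ and whose underlying undirected graph has no loops or cycles. A \emph{tree} is a connected forest. Each ordered pair $(x,y)$ of neighbours is a \emph{directed edge}, labelled with the set of roles that hold from $x$ to $y$. The \emph{node label} of $x$ is its set of concept names. \emph{Forests have bounded degree unless we say otherwise}, where the bound may depend on the forest.

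We use the following standard facts~\cite{BHLS17,Tob01}. If a TBox does not entail a concept inclusion, there is a forest-shaped countermodel of bounded degree. It can be chosen connected if $u$ is absent, and with one role per edge if role inclusions are absent. Entailment in \DL{ALCHIQ} takes exponential time, also when repeated subconcepts are shared. \DL{ALCHI} has the finite model property.

\section{Local Systems / Automata Constructions}\label{sec:local}

We first isolate the approximation problem to which all our characterizations lead.

\begin{definition}
A \emph{local system} $\Sy$ has finite sets of \emph{node values} and \emph{edge values}. Every edge value has a label and a reverse value. A \emph{constraint} specifies the admitted combinations of a node label, a node value, and a multiset of values on outgoing edges. There is a \emph{threshold} $\tau$ such that the constraint does not distinguish between multiplicities $\geq\tau$, including infinite ones.

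A \emph{solution} on a set $W$ of nodes of a forest assigns values to the nodes of $W$ and to the directed edges touching $W$. It must respect labels and reverses, and satisfy the constraint at every node of $W$. A \emph{global} solution is one on all nodes.
\end{definition}

The \emph{$k$-ball} around $x$ consists of the nodes at undirected distance at most $k$. An \emph{atom} has the form $\All(\Sy)$ or $\Some(\Sy,F)$, with $F$ a set of node values. A forest satisfies $\All(\Sy)$ \emph{at level $k$} if every $k$-ball has a solution. It satisfies $\Some(\Sy,F)$ at level $k$ if some $k$-ball has a solution with a value from $F$ at its centre. It \emph{violates} an atom if the atom fails at some level.

A \emph{condition} $\varphi$ is a finite disjunction of conjunctions of the form
\[
\All(\Sy)\wedge\Some(\Sy,F_1)\wedge\dots\wedge\Some(\Sy,F_l).
\]
We write $\varphi_k$ for $\varphi$ evaluated at level $k$, so $\varphi_{k+1}$ implies $\varphi_k$. We call $\varphi$ \emph{bounded (by $M$)} if $\varphi_M$ implies all $\varphi_k$. By K\"onig's lemma, $\All(\Sy)$ holds at all levels iff there is a global solution. We also need a version of this fact that is uniform in the degree.

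\begin{lemma}\label{lem:limit}
Let $\alpha$ be a concept inclusion. Suppose that, for each disjunct of $\varphi$, $\alpha$ holds in all forests of arbitrary degree with a global solution that takes a value in each $F_j$. Then some $\varphi_m$ implies $\alpha$.
\end{lemma}

Our automata are nondeterministic and run on unranked trees. Transitions are given by word automata over the states of the children, and these count towards the size. Consider a finite connected rooted set $W$, together with the edges touching it and a set of marked nodes. For $\All(\Sy)$, we ask whether $W$ has a solution. For $\Some(\Sy,F)$, we ask whether it has one that gives a value in $F$ to some marked node. An atom has \emph{cost} at most $s$ if automata for its question and for the negation can be constructed in time $s$. We take $s$ to be at least the size of the input alphabet.

For a disjunct $\psi$ and a set $\Ng$ of atoms, call $(\psi,\Ng)$ \emph{$m$-satisfiable} if some forest satisfies $\psi_m$ and violates all atoms in $\Ng$.

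\begin{theorem}\label{thm:stretch}
Let $\psi$ and $\Ng$ together have $p$ atoms, each of cost at most $s$. One can compute an $M\leq s^{O(p)}$ such that $M$-satisfiability of $(\psi,\Ng)$ implies $m$-satisfiability for all $m$. Whether $(\psi,\Ng)$ is $M$-satisfiable can be decided in time $s^{O(p)}$.
\end{theorem}

A family of sets of atoms is \emph{exhaustive} for $\varphi$ if a forest fails some $\varphi_k$ exactly when it violates all atoms of some member. For a finite exhaustive family, $\varphi$ is unbounded iff some pair of a disjunct and a member is $m$-satisfiable for all $m$. Otherwise $\varphi$ is bounded by the largest of the numbers $M$. The sets that pick one atom from each disjunct form an exhaustive family, and automata for atoms can always be constructed (Appendix~\ref{app:local}). Thus boundedness is decidable, and a bound can be computed.

\section{Characterizing Existence with the Universal Role}\label{sec:u}

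We define two local systems for a $u$-free TBox, allowing role inclusions for later use. A \emph{type} is the set of subconcepts of the TBox, and of their negations, that hold at some element of a model. We write $t\to_s t'$ if some model has an $s$-edge from an element of type $t$ to one of type $t'$. Both systems depend on a set $S$ of \emph{resources}, which serve as witnesses along forgotten roles.

\paragraph{The set system $\SA_S$ (no counting).}
Resources are types. A type $t$ is \emph{admissible} if for every $\exists s.C\in t$ with $\up s=\emptyset$ there is a $t'\in S$ with $t\to_s t'$ and $C\in t'$. Given sets $Z(y)$ of types at the neighbours of $x$, a type $t$ is \emph{supported} at $x$ if
\begin{itemize}
\item[(S1)] $t$ and $x$ agree on the concept names in $\Sigma$;
\item[(S2)] for each $\Sigma$-role $r$ and $r$-neighbour $y$ of $x$, there is a $t'\in Z(y)$ with $t\to_r t'$;
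\item[(S3)] for each $\exists s.C\in t$ with $\up s\neq\emptyset$, there are a $\Sigma$-role $r$ with $\up s\subseteq\up r$, an $r$-neighbour $y$, and a $t'\in Z(y)$ with $t\to_s t'$ and $C\in t'$.
\end{itemize}
In logics without inverses, $r$ ranges over role names only. Node values are non-empty sets $Z(x)$ of admissible types, and an edge value records the label and the sets at both ends. The constraint is that all types in $Z(x)$ are supported. A node value \emph{provides} its members. These definitions make sense in arbitrary interpretations.

\paragraph{The link system $\SB_S$ (counting).}
A \emph{link} is a triple $(t,\rho,t')$ that occurs in a tree-shaped model, where $\rho$ is the set of all roles on an edge and $t,t'$ are the types at its ends. Its reverse is $(t',\rho^-,t)$. It is \emph{hidden} if $\rho$ contains no $\Sigma$-role. A \emph{star} for $t$ is a multiset of links $(t,\rho,t')$ such that, for each subconcept $(\geq n\ r\ C)$, this concept is in $t$ iff at least $n$ of the links have $r\in\rho$ and $C\in t'$.

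Resources are hidden links. Edge values are the other links, labelled with their $\Sigma$-roles. A node value is a type $t$, optionally with a designated link from $S$, whose reverse it then \emph{provides}. The constraint requires (S1). It also requires that the links on the outgoing edges can be completed to a star for $t$ by links from $S$, including the designated one.

\medskip
We write $\SA$ and $\SB$ when $S$ is the set of all resources. For the rest of this section let $\Lg$ be \DL{ALC}, \DL{ALCI}, or \DL{ALCQI}, with or without $u$. We use the link system if $\Lg$ has counting and the set system otherwise, and keep only edge values with singleton labels. If $\Lg$ lacks $u$, let $\varphi^\T$ be $\All(\SB)$ or $\All(\SA)$, respectively.

Otherwise, let $\exists u.C_1,\dots,\exists u.C_l$ be the subconcepts of $\T$ of this form. For $i\subseteq\{1,\dots,l\}$, let $\cdot^i$ replace each outermost $\exists u.C_j$ by $\top$ if $j\in i$ and by $\bot$ if not. Put
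\[
\T_i=\T^i\cup\{C_j^i\sqsubseteq\bot\mid j\notin i\},\qquad G_i=\{C_j^i\mid j\in i\}.
\]
An interpretation is a model of $\T$ iff, for some $i$, it is a model of $\T_i$ in which all concepts of $G_i$ are non-empty. Let $\Sy_{i,S}$ be the system for $\T_i$ and $S$, where types also cover the subconcepts of $G_i$. Let $F_h$ consist of the node values that provide $h$, and $F_C$ of those with a type containing $C$. Set
\[
\varphi^\T=\bigvee_{i,S}\Big(\All(\Sy_{i,S})\wedge\bigwedge_{h\in S}\Some(\Sy_{i,S},F_h)\wedge\bigwedge_{C\in G_i}\Some(\Sy_{i,S},F_C)\Big).
\]

\begin{theorem}\label{thm:u}
Let $\Lg$ be \DL{ALC}, \DL{ALCI}, or \DL{ALCQI}, with or without $u$. Then $\T$ has an interpolant iff $\varphi^\T$ is bounded, and this is decidable in \TwoExp. If $\Lg$ has no counting and an interpolant exists, one of triple exponential size can be computed.
\end{theorem}

Since $\varphi^\T$ has double exponentially many disjuncts, picking an atom from each would be too expensive. Monotonicity in $S$ allows us to refute all disjuncts with exponentially many atoms.

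\section{Characterizing Existence in \DL{ALCHI}}\label{sec:hi}

With role inclusions, a model of $\T$ need not have a solution of $\SA$, because (S3) asks for a single $\Sigma$-role that accounts for all of $\up s$. We express solvability by concepts. Write $Z\Rightarrow_r Z'$ if each $t\in Z$ has a $t'\in Z'$ with $t\to_r t'$ and, in logics with inverses, each $t'\in Z'$ has such a $t\in Z$. Let $E_0^Z$ be the conjunction of the $\Sigma$-literals in the types of $Z$, and let
\[
E_{k+1}^Z=E_0^Z\sqcap\bigsqcap_r\forall r.\bigsqcup_{Z\Rightarrow_r Z'}E_k^{Z'}\ \sqcap\bigsqcap_{t\in Z,\ \exists s.C\in t,\ \up s\neq\emptyset}\ \bigsqcup_{(r,Z')}\exists r.E_k^{Z'}.
\]
Here $r$ is a $\Sigma$-role and $Z,Z'$ are node values. The last disjunction is over the pairs such that $\up s\subseteq\up r$, $Z\Rightarrow_r Z'$, and some $t'\in Z'$ has $t\to_s t'$ and $C\in t'$. Put $E_k=\bigsqcup_Z E_k^Z$. An element is \emph{exceptional} if it fails some $E_k$.

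Let $\Can$ be the model of $\T$ whose elements are the types and whose $s$-edges are given by $\to_s$. Let $\Ex$ be its set of exceptional elements and $d=|\Delta^\Can|^2$. For $t\in\Ex$, let $\chi_t$ be the usual characteristic concept of the $d$-equivalence class of $t$ in $\Can$. Put $\chi=\bigsqcup_{t\in\Ex}\chi_t$. The set $\Ex$ is closed under $\Sigma$-neighbours. Let $\mathcal D$ consist of
\[
\chi_t\sqsubseteq\bigsqcap_{t\to_r t'}\exists r.\chi_{t'}\sqcap\forall r.\bigsqcup_{t\to_r t'}\chi_{t'}
\qquad(t\in\Ex,\ r\text{ a $\Sigma$-role}).
\]
Finally, let $\SA^{\mathrm{pr}}$ be $\SA$ restricted to edge values with principal labels.

\begin{theorem}\label{thm:hi}
An \DL{ALCHI}-TBox $\T$ has an interpolant in \DL{ALCHI} iff
\begin{enumerate}
\item $\T$ entails $\mathcal D$ and all inclusions $(\bigsqcap t)\sqcap\exists r.\top\sqsubseteq\chi$ with $t\in\Ex$ and $r$ a $\Sigma$-role;
\item every exceptional element of a model of $\T$ has its type in $\Ex$; and
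\item $\All(\SA^{\mathrm{pr}})$ is bounded.
\end{enumerate}
These conditions are decidable in \TwoExp. If they hold, then for a double exponential $M$ the role inclusions in $\Gamma$ together with $\mathcal D\cup\{\top\sqsubseteq\chi\sqcup E_{2M+1}\}$ form an interpolant of triple exponential size.
\end{theorem}

In particular, an interpolant can exist only if the models of $\T$ have at most exponentially many exceptional elements up to equivalence.

\section{Characterizing Existence in \DL{ALCHIQ}}\label{sec:hiq}

Call a tree \emph{good} if it has a global solution of $\SB$. Equivalently, it is a connected component of the $\Sigma$-reduct of a tree-shaped model of $\T$. Call it \emph{atomic} if all its labels are. An atomic tree may satisfy $\Gamma$ without being good. In Example~\ref{ex:start}(ii), this is the case for the Cayley graph of the free group on $r_1,r_2$. We describe such trees by finite data.

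A \emph{weight} maps the $\Sigma$-roles to $\mathbb N$. We identify a label with its characteristic function, so that labels can be added.

\begin{definition}
A \emph{template} has finitely many \emph{kinds}, each with a node label. At least one is a \emph{core} kind, and each non-core kind $\kappa$ has an atomic label $\rho_\kappa$. Each pair of kinds has a weight $w(\kappa,\lambda)$, which is zero if $\kappa$ is non-core and $\lambda$ is core. Every kind must be reachable from every core kind along non-zero weights. The \emph{size} of the template is the number of kinds plus the largest entry of a weight.

A tree \emph{fits} the template if one can assign kinds to its nodes, respecting node labels, and orient the edges with a non-core endpoint, such that
\begin{itemize}
\item core nodes have no incoming edge;
\item a node of non-core kind $\kappa$ has exactly one incoming edge, and its label is $\rho_\kappa$;
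\item the labels from a node of kind $\kappa$ to its neighbours of kind $\lambda$ add up to $w(\kappa,\lambda)$, not counting its incoming edge.
\end{itemize}
The template is \emph{sound} if some good tree fits it with at least one core node.
\end{definition}

Fitting a template is described by a local system. Soundness is decidable, and every tree that fits a sound template satisfies $\Gamma$. The main work lies in the following converse.

\begin{theorem}\label{thm:structure}
From an \DL{ALCHIQ}-TBox $\T$ and $\Sigma$ one can compute a number $K$ with the following property. If $\T$ has an interpolant in \DL{ALCHIQ}, then every atomic tree that satisfies $\Gamma$ is good or fits a sound template of size at most $K$.
\end{theorem}

The idea is that a tree which satisfies $\Gamma$ and is not good must have equivalent neighbours that are reached by different labels. A change far away travels through the tree one edge per level of role depth, and it separates such neighbours when it arrives. An interpolant has fixed role depth and so tolerates many changes. None of these can be noticeable, which forces the tree to be periodic.

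Let $\Sy^+$ be the disjoint union of $\SB$ and the systems of all sound templates of size at most $K$, restricted to atomic labels.

\begin{theorem}\label{thm:hiq}
An \DL{ALCHIQ}-TBox $\T$ has an interpolant in \DL{ALCHIQ} iff
\begin{enumerate}
\item $\All(\Sy^+)$ is bounded, say by $M$; and
\item there is a finite $\Gamma_0\subseteq\Gamma$ whose atomic tree models all satisfy $\All(\Sy^+)$ at level $M$.
\end{enumerate}
Both conditions are decidable.
\end{theorem}

\section{Lower Bound}\label{sec:lower}

Example~\ref{ex:start}(i) shows that the problem depends on the language of the interpolant, so hardness does not automatically pass from \DL{ALC} to its extensions. We give one reduction for all cases. Together with Theorems~\ref{thm:u}, \ref{thm:hi}, and~\ref{thm:hiq}, it proves Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Interpolant existence is \TwoExp-hard for each logic in Theorem~\ref{thm:main}.
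\end{theorem}

\section{Conclusions}

The existence of uniform interpolants remains decidable when \DL{ALC} is extended with inverse roles, number restrictions, and either role hierarchies or the universal role. For \DL{ALCHIQ} we have not obtained an elementary upper bound, since the proof goes through monadic second-order logic. We have also not treated role hierarchies together with the universal role. There, equivalent neighbours would have to be separated uniformly throughout an interpretation, whereas our arguments do so on a finite set. Good size bounds for interpolants with number restrictions are a further open point.

\appendix

\section{Proofs for Section~\ref{sec:local}}\label{app:local}

\paragraph{Messages.}
Let $W$ be finite and connected, and let $x\in W$. The \emph{message} on a directed edge $(x,y)$ is the set of its values that extend to a solution on the part of $W$ behind the edge. If $y\notin W$, it consists of all values with the right label. If $y\in W$, it is determined by that label, the node label of $y$, and the multiset of messages on the other edges leaving $y$.

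Suppose there are $v$ edge values. Then multiplicities of messages matter only up to $\tau v$. Indeed, among $\tau v$ edges some value is used $\tau$ times and can be repeated, and among more edges some value is used more than $\tau$ times and can be dropped once. Computing messages bottom-up thus gives a deterministic automaton for $\All(\Sy)$. For $\Some(\Sy,F)$, we pair each value with a bit that says whether $F$ has been attained at a marked node.

\paragraph{Slabs.}
Suppose that some edges of a rooted tree are declared \emph{cuts}. Removing them leaves the \emph{blocks}. The \emph{rank} of a node is the number of cuts above it. A \emph{slab} is a connected component of the set of nodes of rank $j$ or $j+1$, for some $j\geq-1$, and its \emph{parity} is that of $j$. The slabs of each parity partition the tree. If no downward path of length at most $2k$ contains two cuts, then every $k$-ball lies in a slab.

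\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Otherwise there are a disjunct $\psi$ and forests $\I_m$, for all $m$, that satisfy $\psi_m$ and refute $\alpha$. For each $F_j$, add to $\I_m$ a copy of a component containing a witness, rooted at that witness. This does not affect $\alpha$. Root the other components arbitrarily, and cut the edges that enter a depth divisible by $\lfloor m/2\rfloor$.

Every slab has a solution. In the even slab at the $j$-th special root, choose one with a value from $F_j$ at the root. For each parity, these solutions give values to all nodes and their outgoing edges. The constraint holds everywhere, and reverses are respected except on the cuts that separate slabs of this parity.

All of this is expressible in first-order logic, so it holds in a non-principal ultraproduct of the expanded forests. The ultraproduct is a forest of arbitrary degree that refutes $\alpha$. In $\I_m$, the distance between cuts of different parity grows with $m$, as does the distance from special roots to cuts. Hence each component of the ultraproduct has cuts of at most one parity, and those of the special roots have none. On each component one of the two assignments is therefore a solution. We obtain a global solution that meets every $F_j$, a contradiction.
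\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stretch}]
Let $\Sy$ be the system of $\psi$. The \emph{demands} are the $\Some$-atoms of $\psi$, the $\All$-atoms of $\Ng$, and one dummy demand. A \emph{certificate} for a demand is a rooted tree with a set of \emph{small} cuts, a subset of \emph{big} cuts, and a parity attached to each node. The big blocks must have bounded height, and:
\begin{itemize}
\item[(a)] every small slab has a solution of $\Sy$;
\item[(b)] for $\Some(\Sy',F)\in\Ng$, no big slab has a solution of $\Sy'$ that gives a value in $F$ to a node carrying the parity of that slab;
\item[(c)] if the demand is $\Some(\Sy,F)$, the even small slab at the root has a solution with a value from $F$ at the root; if it is $\All(\Sy')$, the even big slab at the root has no solution of $\Sy'$.
\end{itemize}
On trees with finite slabs, (a)--(c) are checked by an automaton that runs the given automata on all slabs in parallel. It has size $s^{O(p)}$ and, say, $n$ states. We let a state also record the annotation of the node, whether it is the root, and whether its parent edge is a cut. Put $L=n+1$ and $M=2L$. A certificate is \emph{periodic} if its small cuts are the edges entering the depths $L,2L,\dots$

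\emph{$M$-satisfiability gives periodic certificates for all demands.} Take a witnessing forest and a level $k$ at which all atoms of $\Ng$ fail. Root a component at a node that witnesses the demand. Small slabs lie in $M$-balls. Place the big cuts at the multiples of some $L'>2k$ divisible by $L$, and attach to each node the parity of a big slab that contains its $k$-ball. Then (a)--(c) hold.

\emph{Periodic certificates for all demands give $m$-satisfiability for all $m$.} Fix an accepting run on a periodic certificate, and a small block $B$. Let $Q_0$ be the set of states on $B$. Let $Q_{j+1}$ consist of the states of those nodes of $B$ all of whose children are in $B$ and have states in $Q_j$. The sequence decreases, so it is constant from $Q_n$ on. Nodes of depth less than $n$ in $B$ have all their children in $B$. Hence the state at the top of $B$ is in $Q_n$, and thus in every $Q_j$.

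Starting from this state, build $2m$ levels without cuts, using the transitions that witness membership in $Q_{2m},\dots,Q_1$. Complete each node of the last level by a copy of the part of $B$ below a node with the same state. The new block has height at most $2m+L$, and each cut leaving it is a copy of a cut leaving $B$. Below it, attach the stretched version of the block to which that cut led, and continue.

The resulting tree has bounded degree and carries a run. The bound on the number of small blocks between consecutive big cuts is unchanged, so big blocks have bounded height. We thus have a certificate in which every $m$-ball lies in a small slab and the $m$-ball of the root lies in its block. The disjoint union of these certificates, one for each demand, satisfies $\psi_m$. By (b) and (c), every atom of $\Ng$ fails at any level that exceeds the diameters of the big slabs.

\emph{Complexity.} Add a depth counter modulo $L$ to the automaton, and the B\"uchi condition that every infinite branch has infinitely many big cuts. Emptiness is decidable in polynomial time. If the language is non-empty, a positional strategy in the emptiness game gives a regular tree with a regular accepting run. This tree has bounded degree and big blocks of bounded height. So non-emptiness is equivalent to the existence of a periodic certificate.
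\end{proof}

\section{Proofs for Section~\ref{sec:u}}

We begin with properties of the set system that also hold with role inclusions. The concepts $E_k^Z$ of Section~\ref{sec:hi} are defined in the same way for each $\SA_S$.

\emph{Elimination} on a set $W$ starts with all admissible types at all nodes. In each round it deletes the unsupported types at the nodes of $W$. A finite $W$ has a solution iff no set becomes empty, and the remaining sets then form the greatest solution.

The \emph{unravelling} of $\I$ at $x_0$ has as nodes the walks $x_0r_1x_1\cdots r_nx_n$ with $(x_{j-1},x_j)\in r_j^\I$. The last edge of such a walk has label $\up r_n$. Walks may turn back, and they use inverses only if $\Lg$ does. Let $\I^*$ be the disjoint union of the unravellings at all elements. If $\I$ satisfies the role inclusions, each walk satisfies the same $\Sigma$-concepts without counting as its last element.

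\begin{lemma}\label{lem:sets}
\begin{enumerate}
\item If the $k$-ball around $x$ has a solution with value $Z$ at $x$, then $x$ satisfies $E_k^Z$.
\item If $x$ satisfies $E_k^Z$, then all types of $Z$ survive $k$ rounds of elimination at $x$, for every $W$.
\item If all nodes of a forest $\I$ satisfy $E_{2k+1}$, then all $k$-balls of $\I^*$ have solutions. If a root satisfies $E_{2k+1}^Z$, its ball has a solution with $Z$ at the root.
\item Suppose that a forest $\I$ of arbitrary degree has a global solution of $\SA_S$ that provides all of $S$. Then there is a $\Sigma$-bisimulation, total on both sides, between $\I$ and a model of the TBox that realizes all types used. For $\SA$, every node is $\Sigma$-bisimilar to an element of a model, whatever is provided.
\end{enumerate}
\end{lemma}

\begin{proof}
Points 1 and 2 follow by induction on $k$, as the conjuncts of $E_{k+1}^Z$ restate (S1)--(S3).

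For Point~3, let $z$ be the topmost node of the ball. Put $\mathcal Z(z)=\{Z\}$, where $z$ satisfies $E_{2k+1}^Z$. Suppose that $y$ extends the walk $x$ by an $r$-step and lies $j\leq 2k+1$ steps below $z$. Let $\mathcal Z(y)$ consist of all $Z'$ such that $y$ satisfies $E_{2k+1-j}^{Z'}$ and $Z''\Rightarrow_r Z'$ for some $Z''\in\mathcal Z(x)$. Assign $\bigcup\mathcal Z(y)$ to $y$, and all admissible types to the parent of $z$.

The universal conjuncts show that these sets are non-empty. They also give (S2) for children and for the parent of $z$; note that $t\to_r t'$ implies $t\to_{r'}t'$ for $r'\in\up r$. The existential conjuncts give (S3). If there are inverses, the second half of the definition of $\Rightarrow_r$ gives (S2) for the other parents.

For Point~4, take the pairs $(x,t)$ with $t\in Z(x)$ as elements and read the concept names off $t$. Put an $s$-edge from $(x,t)$ to $(y,t')$ if $t\to_s t'$ and $(x,y)\in r^\I$ for all $r\in\up s$. The role inclusions hold. By (S3), admissibility, and induction on concepts, $(x,t)$ has type $t$. By (S1) and (S2), projection to $\I$ is a $\Sigma$-bisimulation, for inverses too if $\Lg$ has them. For $\SA$, add a disjoint model that realizes all types, and take from it the witnesses for roles $s$ with $\up s=\emptyset$.
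\end{proof}

\begin{lemma}\label{lem:cost}
For the set and link systems, $\All$-atoms and the atoms of $\varphi^\T$ have double exponential cost.
\end{lemma}

\begin{proof}
Types, the relations $\to_s$, and links are computable in exponential time by the usual elimination procedures.

For the link system, compute messages with the extra bit. While reading the children of a node, store the set of achievable triples consisting of a type, a bit, and a vector of counters. There is one counter for each number restriction, truncated at the largest number in $\T$, so there are exponentially many triples. Whether a vector can be completed by links from $S$ is a reachability question on vectors. The automaton is deterministic and of double exponential size.

For the set system, the positive automaton guesses the sets $Z(x)$. While reading children, it records which of the exponentially many obligations in (S2) and (S3) are met.

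The negative automaton guesses, at each $x\in W$, a linearly ordered set of deleted pairs $(x,t)$. On each edge inside $W$, it guesses a linear order on the deleted pairs at both ends that extends the two given orders. It checks that every deleted pair is unsupported once the pairs preceding it are removed at the neighbours. Since $W$ is a tree, all these orders have a common linear extension, obtained by adding one leaf at a time. So no solution uses a deleted pair. Conversely, running elimination one pair at a time yields such an annotation.

This automaton accepts if some node has lost all types. For a $\Some$-atom, it also accepts if no marked node retains a set in $F$. This is correct because $F$ is closed under supersets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:u}]
All forests in this proof have singleton labels. We establish the following, for suitable $\Sigma$-inclusions $\theta_k$ of $\Lg$:
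\begin{itemize}
\item[(a)] each inclusion in $\Gamma$ follows from some $\varphi^\T_m$;
\item[(b)] $\theta_k\in\Gamma$ for all $k$;
\item[(c)] a forest that satisfies all $\theta_k$ satisfies all $\varphi^\T_k$;
\item[(d)] a forest model of $\theta_{2k+1}$ satisfies the same $\Sigma$-inclusions of $\Lg$ as some forest satisfying $\varphi^\T_k$.
\end{itemize}
If an interpolant exists, some $\varphi^\T_m$ implies it by (a), so $\varphi^\T$ is bounded by (b) and (c). If $\varphi^\T$ is bounded by $M$, then $\{\theta_{2M+1}\}$ is an interpolant by (b), (d), and (a).

\emph{Without counting.} Let $\theta_k$ be $\top\sqsubseteq E_k$ if $u$ is absent. Otherwise let it be
\[
\top\sqsubseteq\bigsqcup_{i,S}\Big(\forall u.E_k\sqcap\bigsqcap_F\exists u.\bigsqcup_{Z\in F}E_k^Z\Big),
\]
where the concepts and the sets $F$ are those of the disjunct $(i,S)$. Point~(a) follows from Lemmas~\ref{lem:limit} and~\ref{lem:sets}(4). For (b), take the index $i$ of a given model, let $S$ be its set of realized types, and use singletons $Z$. For (c), one disjunct holds for all $k$. Elimination on a ball ends after a number of rounds that depends only on its radius and the degree bound, so Lemma~\ref{lem:sets}(2) applies. Point~(d) is Lemma~\ref{lem:sets}(3).

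\emph{With counting.} For (a), consider a global solution as in Lemma~\ref{lem:limit} and fix a completing star at each node. For every occurrence of a hidden link $h$ that is not yet served, take a fresh copy of a component with a node that provides $h$. Join the two nodes by an edge with the roles of $h$. This serves that occurrence and the designated occurrence of its reverse. Repeating this gives a model of $\T$ whose $\Sigma$-reduct consists of copies of the given components, each of which occurs. So the forest satisfies $\Gamma$. Without $u$, serve each hidden link by the corresponding part of a tree-shaped model instead. Now apply Lemma~\ref{lem:limit}.

Let the \emph{$j$-profile} of a node be its set of $u$-free $\Sigma$-concepts of depth at most $j$ with numbers at most $\tau v+1$. The values of an edge $(x,y)$ that extend through $j$ levels behind it are determined by its label and the $j$-profiles of $x$ and $y$. For the induction step, the $(j+1)$-profile of $y$ counts neighbours by label and $j$-profile up to $\tau v+1$, because labels are singletons. Subtracting $x$ leaves the counts up to $\tau v$.

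Hence the $(k+1)$-profile of $x$ determines the possible values at the centre of its $k$-ball. There are finitely many such profiles, so $\varphi_k^\T$ is equivalent on forests to a $\Sigma$-inclusion $\theta_k$ of $\Lg$. This gives (c) and (d). The $\Sigma$-reduct of a forest-shaped model of $\T$ satisfies $\varphi_k^\T$, as witnessed by its own types and links. This gives (b).

\emph{Complexity.} Without $u$, apply Theorem~\ref{thm:stretch} and Lemma~\ref{lem:cost} directly. With $u$, consider the sets $\Ng$ obtained as follows. For each $i$, choose a chain $S_0\supsetneq\dots\supsetneq S_l$ that starts with the set of all resources. Put into $\Ng$
\begin{itemize}
\item the atoms $\Some(\Sy_{i,S_j},F_h)$ for $j<l$ and $h\in S_j\setminus S_{j+1}$;
\item either $\All(\Sy_{i,S_l})$ or one atom $\Some(\Sy_{i,S_l},F_C)$ with $C\in G_i$.
\end{itemize}
We show that this family is exhaustive. Solutions remain solutions when $S$ grows. Suppose that a forest violates all of $\Ng$ and satisfies a disjunct $(i,S)$ at all levels. Then $S\subseteq S_j$ by induction on $j$, which contradicts the last atom. Conversely, suppose that a forest fails some $\varphi_k^\T$. Let $S_{j+1}$ consist of those $h\in S_j$ for which $\Some(\Sy_{i,S_j},F_h)$ is not violated. When this stabilizes at $S_l$, another atom of the disjunct $(i,S_l)$ must be violated.

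There are double exponentially many pairs $(\psi,\Ng)$, each with exponentially many atoms. Theorem~\ref{thm:stretch} gives double exponential time and a double exponential $M$. Each step in the definition of $E_k^Z$ increases the size by at most a double exponential factor. So $\theta_{2M+1}$ has triple exponential size in the logics without counting.
\end{proof}

\section{Proofs for Section~\ref{sec:hi}}

Components are taken with respect to $\Sigma$-edges. If elimination empties a node, then by (S2) it empties its neighbours in the next round. By Lemma~\ref{lem:sets}, either all or none of the elements of a finite component are therefore exceptional. Elimination on $\Can$ ends within $d$ rounds, so $\chi\sqsubseteq\neg E_d$ is valid. An exceptional element of a model of $\T$ has a $\Sigma$-neighbour, since an element of type $t$ without one satisfies all $E_k^{\{t\}}$.

\begin{lemma}\label{lem:isolated}
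Let $\T$ have an interpolant of role depth at most $m\geq1$. Let $\I$ be a finite exceptional component of a model of $\T$, and let $\I'$ be a connected model of $\Gamma$. If some $y$ in $\I$ is $m$-equivalent to some $y'$ in $\I'$, then every element of $\I'$ is equivalent to one of $\I$.
\end{lemma}

\begin{proof}
Otherwise, as $\I$ is finite, there are a $k$ and an element $z'$ of $\I'$ that is $k$-equivalent to no element of $\I$. Call all elements with this property \emph{new}.

Unravel $\I$ at $y$. By Lemma~\ref{lem:sets}(1), some ball $W$ around the root has no solution. Choose a copy $x_0$ of $y$ so deep that its ancestor $a$ at distance $k$ is more than two steps away from $W$. Unravel $\I'$ at $z'$, and identify a copy of $y'$ of depth greater than $k$ with $x_0$. Identifying $m$-equivalent elements preserves all concepts of depth at most $m$. So the resulting tree $\I''$, of arbitrary degree, satisfies the interpolant and hence $\Gamma$.

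The tree $\I''$ has a new element, and all new elements lie at or behind $a$. Let $\delta(x)$ be the distance from $x$ to the nearest new element. Equivalent nodes have the same $\delta$. Each node in or adjacent to $W$ has exactly one neighbour with smaller $\delta$, and all its other neighbours have larger $\delta$. Let $z_1\neq z_2$ be equivalent neighbours of $x\in W$. Then $\delta(z_1)=\delta(z_2)=\delta(x)+1$, and $x$ is the only neighbour of either with value $\delta(x)$. By equivalence, $(z_1,x)$ and $(z_2,x)$ have the same label.

Let $Z(x)$ be the set of types of those elements of $\omega$-saturated models of $\T$ that are equivalent to $x$ in $\I''$. It is non-empty by compactness. We show that this is a solution on $W$, which is a contradiction. Let $x\in W$, and let $t\in Z(x)$ be witnessed by $e$. Condition (S1) is clear, and (S2) follows from saturation.

For (S3), let $e'$ be a witness for $\exists s.C$ at $e$. As $x$ has finite degree, it has an $r'$-neighbour equivalent to $e'$ for each $r'\in\up s$. All these neighbours are reached by the same label, which is principal, say $\up r$. Thus $\up s\subseteq\up r$, and any of them, with the type of $e'$, satisfies (S3).
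\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hi}]
``Only if''. Let $\T'$ be an interpolant of role depth at most $m\geq 1$.

\emph{Claim.} Let $y$ be exceptional in a finite model of $\T$, and let $\I$ be its component. Let $y'$ have the same type in some model of $\T$, and let it have a $\Sigma$-neighbour. Then $y'$ is equivalent to an element of $\I$.

Fix $k\geq m$. Unravel the two models at $y$ and $y'$ along all roles of $\T$, closing under the role inclusions. Identify copies of $y$ and $y'$ that are reached by $\Sigma$-walks longer than $k$. As they have the same type, the result is a model of $\T$. The two roots lie in one component and are $k$-equivalent to $y$ and $y'$. By Lemma~\ref{lem:isolated}, $y'$ is $k$-equivalent to an element of $\I$. This holds for all $k$ and $\I$ is finite, which proves the claim.

If an element of type $t$ fails some $E_k$ in a model of $\T$, this also happens in a finite model. Applying the claim with $y'=t$ in $\Can$ shows $t\in\Ex$. This is Point~2. Applying it with $y=t\in\Ex$ in $\Can$ shows that every element of type $t$ with a $\Sigma$-neighbour is equivalent to a member of $\Ex$. This gives the second part of Point~1.

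An instance of $\chi_t$ in a model of $\T$ is exceptional, and so it is equivalent to some $t'\in\Ex$. The elements $t$ and $t'$ are $d$-equivalent, and hence bisimilar because $d\geq|\Delta^\Can|$. Thus $\T\models\mathcal D$.

By Lemmas~\ref{lem:limit} and~\ref{lem:sets}(4), there is a level $m'\geq d$ at which $\All(\SA^{\mathrm{pr}})$ implies $\T'$. A forest that satisfies the atom at this level satisfies $E_d$ everywhere, and so $\chi$ nowhere. By Points~1 and~2, $\top\sqsubseteq\chi\sqcup E_k$ is in $\Gamma$ for all $k$. So all $E_k$ hold everywhere in the forest, and Lemma~\ref{lem:sets}(2) gives Point~3.

``If''. Let $M$ be a bound for Point~3. By Points~1 and~2, the proposed TBox is contained in $\Gamma$. Let $\I$ be a tree model of it. If $\chi$ is non-empty in $\I$, then by $\mathcal D$ the relation $\{(x,t)\mid x\in\chi_t^\I\}$ is a bisimulation with $\Can$ that covers $\I$. Otherwise $E_{2M+1}$ holds everywhere. Then $\I^*$ satisfies $\All(\SA^{\mathrm{pr}})$ at level $M$, and so it has a global solution. In both cases $\I\models\Gamma$, in the second by Lemma~\ref{lem:sets}(4).

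\emph{Complexity.} The concepts $\chi_t$ have double exponential size and exponentially many distinct subconcepts. So Point~1 is decidable in \TwoExp. Point~3 and the bound on $M$ follow from Theorem~\ref{thm:stretch} and Lemma~\ref{lem:cost}.

Point~2 fails iff some finite connected rooted set $W$, with arbitrary labels, has no solution of $\SA$ but has a solution of $\SB$ whose type at the root is not in $\Ex$. For one direction, take a large ball in a tree-shaped countermodel and use Lemma~\ref{lem:sets}(1). For the other, extend $W$ to a model of $\T$ by attaching parts of tree-shaped models at its hidden and outgoing links. Elimination in this model empties all of $W$, so the root is exceptional by Lemma~\ref{lem:sets}(2). The existence of $W$ is an emptiness test for a product of automata as in Lemma~\ref{lem:cost}.
\end{proof}

\section{Proofs for Section~\ref{sec:hiq}}

\subsection*{Weighted trees and networks}

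A \emph{weighted tree} has node labels and a non-zero weight $w(x,y)$ on each directed edge. Degrees and weights are bounded unless stated otherwise. Every tree is a weighted tree. The \emph{colour} $c_0(x)$ is the node label of $x$. The colour $c_{k+1}(x)$ consists of $c_k(x)$ and, for each $c_k$-colour, the total weight from $x$ to its neighbours of that colour. The \emph{class} of $x$ is the sequence of its colours.

As degrees are finite, nodes of the same class have the same total weight into each class. Conversely, suppose that nodes carry tags, and that the tag of a node determines its node label and its total weight into each tag. Then nodes with the same tag have the same class.

In trees, $c_k(x)$ determines the concepts of depth at most $k$ true at $x$, and it is defined by one of them. Every tree has the same classes as an atomic tree: split each edge into parallel edges with atomic labels and take the universal cover.

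If a tree satisfies $\Gamma$, each of its nodes $x$ has the class of a node of a good tree. Indeed, each $c_k(x)$ is realized at the root of a good tree. Within distance less than $k$ of this root, degrees are bounded independently of $k$. So K\"onig's lemma gives a good limit tree.

A weight is \emph{pure} if it equals $n\rho$ for an atomic label $\rho$ and some $n\geq1$.

\begin{lemma}\label{lem:pure}
If labels add up to $n\rho$ with $\rho$ atomic, then all of them equal $\rho$.
\end{lemma}

\begin{proof}
Each summand is a subset of $\rho$. Let $r\sqsubseteq s$ be roles in $\rho$. Every summand that contains $r$ contains $s$. Both roles occur $n$ times, so the converse also holds. Since $\rho$ is atomic, it is connected under $\sqsubseteq$, and so each summand is all of $\rho$.
\end{proof}

A \emph{realization} of a weighted tree $N$ is a tree with a map to $N$ that preserves adjacency and node labels, subject to one condition. For each node $x$ over $u$ and each neighbour $v$ of $u$, the labels from $x$ to its neighbours over $v$ add up to $w(u,v)$. The map then preserves classes. Call $N$ \emph{critical} if it has a good realization and an atomic realization that is not good. All realizations of a critical $N$ satisfy $\Gamma$.

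A \emph{network} is a weighted tree whose weights are sums of labels and whose edges are all simple or compound. An edge is \emph{simple} if its two weights are $\rho$ and $\rho^-$ for an atomic $\rho$. It is \emph{compound} if neither weight is pure. A network is \emph{normal} if a node has only one neighbour in a class whenever its total weight into that class is non-zero and not pure.

Every tree $\I$ has an associated normal network, built outwards from a root and tagged with the classes of $\I$. Let $a\neq0$ be the total weight in $\I$ from a node of class $U$ into the class $V$. If $a=n\rho$ is pure, a node tagged $U$ receives $n$ neighbours tagged $V$, each with weight $\rho$. Otherwise it receives one, with weight $a$. The parent counts as one of these neighbours.

This is consistent. In the pure case all edges from $U$ to $V$ have label $\rho$ by Lemma~\ref{lem:pure}, so the total weight in the other direction is a multiple of $\rho^-$. Every tree that shares a class with $\I$ is a realization of this network, by a map defined outwards from one node. In particular, the normal network of an atomic tree that satisfies $\Gamma$ and is not good is critical.

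\subsection*{Propagation of changes}

Two weighted trees \emph{differ at $x_0$} with \emph{common part} $A$ if $A$ is a subtree of both, contains $x_0$, and has the same weights in both. We also require that every node of $A$ other than $x_0$ has the same node label in both, and has all its neighbours in $A$.

\begin{lemma}\label{lem:wave}
Either every node of $A$ has the same class in both trees, or none has. In the latter case, call the difference \emph{visible}. Suppose it is visible, and let $y,z\in A$ have the same class as each other in each of the two trees. Then $y$ and $z$ have the same distance from $x_0$. If they are distinct neighbours of a node $x$, then $w(y,x)=w(z,x)$.
\end{lemma}

\begin{proof}
Let $\delta(x)\leq\infty$ be the least $k$ for which $c_k(x)$ differs in the two trees. Induction on $k$ gives $\delta(x)\geq\delta(x_0)+\mathrm{dist}(x,x_0)$. We show equality by induction on the distance. Let $x$ be the neighbour of $y$ towards $x_0$, and let $k=\delta(x)<\infty$. Then $x$ is the only neighbour of $y$ whose $c_k$-colour changes. So the total weight from $y$ into the old colour of $x$ drops by exactly $w(y,x)\neq0$, and $\delta(y)=k+1$.

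Nodes $y,z$ as in the statement have the same $\delta$, and thus the same distance from $x_0$. If they are distinct neighbours of $x$, then $x$ is their neighbour towards $x_0$. The two drops must agree, so $w(y,x)=w(z,x)$.
\end{proof}

\begin{lemma}\label{lem:far}
Let $\I$ be an atomic tree that satisfies $\Gamma$ and is not good.
\begin{enumerate}
\item Its normal network has a compound edge, and each class of $\I$ has infinitely many nodes.
\item There is a finite connected set $W^+$ such that no atomic tree satisfying $\Gamma$ differs visibly from $\I$ at a node outside $W^+$, with $W^+$ in the common part.
\end{enumerate}
\end{lemma}

\begin{proof}
Some finite connected $W$ has no solution of $\SB$. Let $\I'$ be any atomic tree that satisfies $\Gamma$ and agrees with $\I$ on $W$ and the edges touching it. We claim that in $\I'$ some $x\in W$ has two neighbours of the same class that are reached by different labels.

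Otherwise, all non-zero total weights from nodes of $W$ into classes are pure. Take a good tree with the same classes as $\I'$. By Lemma~\ref{lem:pure}, we can map $W$ and its neighbours into that tree, preserving classes and labels, and bijectively on the edges at each node of $W$. Pulling back a solution gives one on $W$, a contradiction.

For Point~1, apply the claim to $\I$. The total weight from some class $U$ into some class $V$ is non-zero and not pure, and so the same holds in the other direction. This gives a compound edge. The edges of $\I$ between $U$ and $V$ form a forest without leaves, since a leaf would have a pure total weight. So $U$ is infinite. Every class occurs within a fixed distance of each node of $U$, and degrees are bounded. Hence every class is infinite.

For Point~2, choose $k$ such that $c_k$ separates any two nodes of different classes that are in or adjacent to $W$. Let $W^+$ consist of the nodes within distance $k+2$ of $W$. Suppose that $\I'$ differs visibly from $\I$ as described. The two neighbours given by the claim for $\I'$ have the same $c_k$-colour in $\I$, and hence the same class in $\I$. By Lemma~\ref{lem:wave} their labels agree, a contradiction.
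\end{proof}

\subsection*{Definability}

We use two standard facts about monadic second-order logic (MSO) on unordered trees of arbitrary degree, with nodes and directed edges labelled from a finite alphabet~\cite{Rab69,She75,Wal02}. The \emph{half} behind a directed edge $(x,y)$ consists of that edge, with its labels in both directions, and everything on the side of $y$.
\begin{itemize}
\item[(M1)] Satisfiability of MSO sentences is decidable.
\item[(M2)] For each sentence one can compute a $q$ such that halves fall into at most $q$ \emph{MSO types} with the following properties. Replacing a half by one of the same MSO type preserves the truth of the sentence and the MSO type of every half containing it. If a node has at least $q$ branches of one MSO type, adding a copy of one of them preserves the truth of the sentence.
\end{itemize}
In the next lemma, weighted trees may have arbitrary degree and weights may have the entry $\infty$.

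\begin{lemma}\label{lem:mso}
Fix a local system, a set $F$ of node values, and a set $B$ of edge values. Consider this property of a weighted tree: some realization has a global solution and a node with a value in $F$, from which every infinite simple path meets an edge with a value in $B$. One can compute a finite, Presburger-definable partition of the weights into \emph{sorts}, and an MSO sentence that defines the property when weights are replaced by their sorts.
\end{lemma}

\begin{proof}
Assume $\tau\geq2$. Consider the multisets of edge values whose labels add up to a weight $a$. The sort of $a$ is the set of their truncations at $\tau$. It is Presburger-definable after a case distinction on the infinite entries.

We describe the construction of a realization by a game. A position is a directed edge $(u,v)$ with an edge value $e$. The first player chooses a node value and, for each neighbour $v'$ of $v$, a multiset of edge values whose labels add up to $w(v,v')$. The multiset for $u$ must contain the reverse of $e$, and the union must satisfy the constraint at $v$. One occurrence of that reverse is set aside. The second player picks any remaining occurrence, which determines the next position.

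The opening move is the same, except that it takes place at a node chosen by the first player, uses a value from $F$, and has no incoming edge. A player who cannot move loses. The first player wins an infinite play if it meets $B$. Winning strategies unfold into realizations as required, and such realizations give winning strategies.

Only truncations matter for the legality and the outcomes of a move. A choice of truncations for the edges at $v$ is encoded by finitely many monadic predicates. The sorts say which choices are available, and the constraint on their union is first-order. So one round of the game is MSO-definable. The winning region is obtained from it by a greatest and a least fixpoint, and is MSO-definable too.
\end{proof}

For a system $\Sy$, we define its \emph{refutation system}. A solution marks a root and a connected set $W$ containing it. It orients the edges touching $W$ away from the root and writes messages on them, while all other edges are blank. The constraint checks the message rule of Appendix~\ref{app:local} and that the messages at the root admit no solution there. This is a local system.

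A tree has no global solution of $\Sy$ iff it has a refutation in which every infinite simple path from the root meets a blank edge. Apply Lemma~\ref{lem:mso} to $\SB$ and to its refutation system with atomic labels, and refine the two partitions. This shows that being critical is MSO-definable over sorts. Let $q$ be the number from (M2) for this sentence.

\subsection*{Critical networks}

In the next three lemmas we assume that $\T$ has an interpolant $\T'$, of role depth at most $m$. The bounds that we compute do not depend on $\T'$.

\begin{lemma}\label{lem:degree}
There is a number $b$, computable from $\T$ and $\Sigma$, that bounds all degrees and weight entries in critical weighted trees.
\end{lemma}

\begin{proof}
We first show that there is some bound. Let $v$ be a node of a critical $N$, and let $\I$ be an atomic realization that is not good. Root $\I$ in the set $W^+$ of Lemma~\ref{lem:far}, and choose a node $y\notin W^+$ of the class of $v$.

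Suppose that the total weight at $v$ is sufficiently large in terms of $\T'$. Then some group of children of $y$ agree on their labels and on all subconcepts of $\T'$, and this group is larger than every number in $\T'$. Adding a copy of the subtree of one of them preserves $\T'$, and hence $\Gamma$. But it changes $c_1(y)$, contrary to Lemma~\ref{lem:far}(2).

Thus no weight of a critical tree lies in a sort with infinitely many finite weights, as it could be replaced by arbitrarily large ones. The finite weights in the remaining sorts can be listed using Presburger arithmetic. Likewise no degree exceeds $q^2$, as (M2) would allow us to add arbitrarily many branches.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $N,N'$ be critical networks that share a compound edge $(u,v)$ and everything on the side of $u$. If $c_m(v)$ is the same in both, then so is the class of $v$.
\end{lemma}

\begin{proof}
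Suppose that the colours of $v$ first differ at level $k>m$. By the proof of Lemma~\ref{lem:wave}, those of $u$ agree up to level $k$. Let $\I$ be an atomic realization of $N$ that is not good, and take $W^+$ from Lemma~\ref{lem:far}. The edges over $(u,v)$ form a forest without leaves. Following a ray in it, we find a node $y\notin W^+$ over $v$ whose neighbour towards $W^+$ lies over $u$.

Take an atomic realization $\I'$ of $N'$ and a node $y'$ over $v$. At $y$, remove the branches that start at a neighbour not over $u$. In their place attach the branches at $y'$ that start at a neighbour not over $u$. Call the result $\I''$.

We claim that for $j\leq k$, the node $y$ has the $c_j$-colour of $y'$, and all other nodes keep their $c_j$-colours from $\I$ or $\I'$. This follows by induction on $j$. The remaining old neighbours of $y$ have total weight $w(v,u)$ and the colours of $u$, just like the neighbours of $y'$ over $u$. And below level $k$, the colours of $y$ in $\I$ and of $y'$ in $\I'$ agree.

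So every $c_m$-colour of $\I''$ occurs in $\I$ or $\I'$. Hence $\I''$ satisfies $\T'$ and thus $\Gamma$. But $c_k(y)$ has changed, contrary to Lemma~\ref{lem:far}(2).
\end{proof}

\begin{lemma}\label{lem:periodic}
Let $N$ be a critical normal network. Let two directed edges lie on a simple path that starts with a compound edge. If they have the same weights in both directions and their halves have the same MSO type, then these halves are isomorphic.
\end{lemma}

\begin{proof}
We write $X|H$ for a network cut at a directed edge, where $H$ is the half behind it. The \emph{cut classes} are the classes of the two ends of this edge. Induction on colours gives:
\begin{quote}
(G) If $X|H$ and $X'|H'$ have the same weights at the cut and the same cut classes, then $X|H'$ also has these cut classes.
\end{quote}
Let the two halves be $DH$ and $H$, where $D$ is the segment between the edges, so that $N=XDH$. By (M2), all networks $N_j=XD^jH$ are critical. For large $j$, the networks $N_j$ and $N_{j+1}$ agree up to distance $m+1$ from the compound edge. By Lemmas~\ref{lem:rigid} and~\ref{lem:wave}, there is thus a $j_0$ such that their difference is invisible for all $j\geq j_0$. So the cut classes of $XD^i|D^{j-i}H$ do not depend on $j\geq\max(i,j_0)$. Call them $g(i)$. We show:
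\[
\text{for } i\in\{0,1\},\quad XD^i|H \text{ and } XD^i|DH \text{ have the same cut classes.}\tag{$*$}
\]

\emph{Case 1: $g$ takes finitely many values.} Choose $j,p\geq\max(j_0,1)$ with $g(j)=g(j+p)$. Align $N_j$ and $N_{j+p}$ on their common final part $D^jH$. They have the same classes at the last cut. By Lemma~\ref{lem:wave} they have the same classes at all cuts of this part, so $g(i)=g(i+p)$. Both $XD^{i+p}|H$ and $XD^{i+p}|DH$ have these cut classes, and so does $XD^i|D^{j-i}H$. Now (G) gives $(*)$.

\emph{Case 2: $g$ takes infinitely many values.} We define \emph{forward colours} of the nodes of a half. Let $f_0(v)$ consist of the node label and the weight from $v$ to its parent. Let $f_{k+1}(v)$ consist of $f_k(v)$ and the total weight from $v$ to its children of each $f_k$-colour. Forward colours depend only on the half.

Fix $k$, and consider $XD^j|H$ and $XD^j|DH$ for $j\geq j_0$. By Lemma~\ref{lem:wave}, a given node of either half has the class of its grandparent for at most one value of $g(j)$. Here the near end of the cut counts as the parent of the top node. We can therefore choose $j$ such that, in both networks, no node from $1$ to $k+1$ steps below the top has the class of its grandparent.

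Let $l\leq k$, and let $v,v'$ lie $k-l$ steps below the top, each in either half. We show by induction on $l$ that $f_l(v)=f_l(v')$ if $v,v'$ have the same class and so do their parents. The weight to the parent is the total weight into the class of the parent, so it is the same for both. The total weights to the children of each other class also agree. Children of the same class have the same $f_{l-1}$-colour by the induction hypothesis, which completes the step.

Since $k$ was arbitrary, the top nodes of $H$ and $DH$ have the same forward colours. In $XD^i|H$ and $XD^i|DH$, tag each node of $XD^i$ by itself. Tag each other node by all forward colours of the nodes on its path from the top. Tags determine total weights into tags, so $(*)$ follows.

\emph{From $(*)$ to isomorphism.} Suppose that networks $Y|H_1$ and $Y|H_2$ have the same cut classes and that the first is normal. We show that the sequence of level sizes of $H_1$ is lexicographically at most that of $H_2$, with equality only if $H_1\cong H_2$.

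Assume that the halves are matched down to some level, preserving classes and downward weights. Let $v_1,v_2$ be matched nodes on this level, and let $a\neq0$ be their total weight into a class. If $a=n\rho$ is pure, both have exactly $n$ simple edges into this class, by Lemma~\ref{lem:pure}. Otherwise $v_1$ has exactly one such edge and $v_2$ has at least one. Their parents have the same class. So $v_2$ has at least as many children as $v_1$. If the numbers are equal, the weights to the parents agree and the children can be matched. Hence either the next level of $H_2$ is larger, or the matching extends.

Now $N=X|DH=XD|H$ is normal. By $(*)$, the comparison applies to $DH$ and $H$ in both directions. So they are isomorphic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Assume that an interpolant exists. Let $\I$ be an atomic tree that satisfies $\Gamma$ and is not good. Its normal network $N$ is critical and has a compound edge. Call a half \emph{outer} if its top edge lies on a simple path that starts with a compound edge, and points along that path.

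By Lemmas~\ref{lem:degree} and~\ref{lem:periodic}, there is a computable $q'$ such that among any $q'$ consecutive edges of such a path, two have isomorphic halves. So every half inside an outer half is isomorphic to one within its first $q'$ levels. Thus an outer half is the unfolding of a finite graph of computably bounded size, with weight entries at most $b$. This gives a computable bound on the number of isomorphism types of outer halves.

Let the \emph{core} of $N$ be the least subtree that contains all compound edges. The kind of a core node $v$ is the isomorphism type of $(N,v)$. The node $v$ lies on an edge both of whose halves are outer, so the number of core kinds is computably bounded. Orient the edges outside the core away from it; they are all simple. The kind of a non-core node is the isomorphism type of the half behind its incoming edge, and this half is outer.

Let $\rho_\kappa$ be the weight of the incoming edge of a node of non-core kind $\kappa$. Let $w(\kappa,\lambda)$ be the total weight from a node of kind $\kappa$ to its neighbours of kind $\lambda$, not counting the incoming edge. This is a template, and its size is at most a number $K$ computable from $\T$ and $\Sigma$.

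Every realization of $N$ fits it, because a node over a non-core node has exactly one neighbour over the parent, by Lemma~\ref{lem:pure}. In particular $\I$ fits it. So does a good realization, which shows that the template is sound.
\end{proof}

\subsection*{The decision procedure}

Soundness of a template asks for a tree with solutions of two local systems and a core node. It is decidable by (M1), so $\Sy^+$ is computable.

Every tree that fits a sound template satisfies $\Gamma$. Suppose first that it has a core node. Then its core nodes are connected, and all other edges are oriented away from them. Tag each node by the sequence of kinds on its path from the nearest core node. Tags determine total weights into tags, and all core kinds occur. So the tree has the same classes as the good tree that witnesses soundness.

If there is no core node, every ball lies strictly below some node. The subtree below that node is determined by its kind, and so it also occurs in the good tree. Again $\Gamma$ holds. It follows that every tree with a global solution of $\Sy^+$ satisfies $\Gamma$, whatever its degree.

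\begin{proof}[Proof of Theorem~\ref{thm:hiq}]
Let $\T'$ be an interpolant. By Theorem~\ref{thm:structure}, every atomic tree model of $\T'$ has a global solution of $\Sy^+$. This gives Point~2 for every $M$. By Lemma~\ref{lem:limit}, $\All(\Sy^+)$ implies $\T'$ at some level, which gives Point~1.

Conversely, assume Points~1 and~2, and add the role inclusions of $\Gamma$ to $\Gamma_0$. Every tree model of $\Gamma_0$ has the same classes as an atomic one. The latter has a global solution of $\Sy^+$ and so satisfies $\Gamma$. Thus $\Gamma_0$ is an interpolant.

Point~1 is decidable, and $M$ is computable, by Section~\ref{sec:local}. For Point~2, let $\mathfrak R$ be the refutation system of $\Sy^+$ with atomic labels, extended by a counter that makes $W$ the $M$-ball of the root. We claim that Point~2 fails iff some weighted tree has a good realization and a realization with a refutation in $\mathfrak R$. Here arbitrary degrees and the weight entry $\infty$ are allowed. This is decidable by Lemma~\ref{lem:mso} and (M1).

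Suppose that there is such a weighted tree. Nodes of realizations that lie over the same node are equivalent, so the second realization satisfies $\Gamma$. Let $\Gamma_0\subseteq\Gamma$ be finite. Prune this realization outwards from the root of the refutation. For each edge value and each set of subconcepts of $\Gamma_0$, keep as many children as there are, up to a fixed number that exceeds the threshold of $\mathfrak R$ and the numbers in $\Gamma_0$. The result is an atomic tree model of $\Gamma_0$ of bounded degree that still carries the refutation. So Point~2 fails.

Now suppose that Point~2 fails. By compactness, there is an $\omega$-saturated atomic forest $\I$, of arbitrary degree, that satisfies $\Gamma$ and carries a refutation with some root $x$. By compactness and the tree model property, there is also an $\omega$-saturated forest-shaped model $\J$ of $\T$ with an element $y$ equivalent to $x$.

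In these models, an element has at least $n$ $r$-neighbours in an equivalence class $V$ iff it satisfies $(\geq n\ r\ C)$ for all $\Sigma$-concepts $C$ true in $V$. So the total weight from an element into $V$, with entries in $\mathbb N\cup\{\infty\}$, depends only on the equivalence class $U$ of that element. Build a weighted tree from the equivalence class of $x$, giving each node tagged $U$ exactly one neighbour for each $V$ with non-zero weight, the parent included. The components of $x$ in $\I$ and of $y$ in the $\Sigma$-reduct of $\J$ are both realizations of it, and the second is good.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an exponentially space bounded alternating Turing machine with a \TwoExp-hard word problem~\cite{CKS81}. We may assume that all its computations halt and that every non-halting configuration has two successors. Fix an input.

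Write a computation as a word over a fixed alphabet $\Theta$, with configurations of equal exponential length. A non-halting configuration is followed by $\mathsf{Or}$ or $\mathsf{And}$, according to its state, and then by $\mathsf{M}_1$ or $\mathsf{M}_2$, according to the move. An accepting configuration is followed by $\mathsf{End}$. Nothing follows $\mathsf{End}$ or a rejecting configuration. A word is \emph{faulty} if it is not a prefix of the encoding of a computation on the input.

The faulty words are accepted by a nondeterministic automaton that guesses the location of an error and counts tape cells. Its states are bit vectors of polynomial length. Its initial states, transitions, and final states are given by propositional formulas $\mathit{init}$, $\mathit{step}$, and $\mathit{fin}$ of polynomial size.

Let $\Sigma=\Theta\cup\{\mathsf{Start},r,g\}$, with the letters as concept names. The TBox $\T_1$ says that each element has exactly one letter, and it contains
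\[
\neg\mathsf{End}\sqcup\mathsf{Start}\sqsubseteq\exists r.\top,\qquad
\mathsf{And}\sqsubseteq\exists r.\mathsf M_1\sqcap\exists r.\mathsf M_2,\qquad
\exists r.\mathsf{Start}\sqsubseteq\bot.
\]
In the logics with counting, all of which have inverses, it also contains $\top\sqsubseteq(\leq1\ r^-\ \top)$. The TBox $\T$ extends $\T_1$ by the following inclusions, where $O,P$ and the vectors $Y,Y'$ are fresh concept names:
\begin{align*}
\mathsf{Start}&\sqsubseteq P\sqcup\exists r.(O\sqcap\mathit{init}(Y)), & P&\sqsubseteq\exists g.P,\\
O&\sqsubseteq\mathit{step}(Y,\Theta,Y')\sqcap(\mathit{fin}(Y')\sqcup\exists r.O),\\
O\sqcap Y_j'&\sqsubseteq\forall r.(\neg O\sqcup Y_j), & O\sqcap\neg Y_j'&\sqsubseteq\forall r.(\neg O\sqcup\neg Y_j).
\end{align*}
We show that $\T$ has an interpolant iff the input is rejected.

Suppose that it is rejected, and let $\I$ be a model of $\T_1$. Each instance of $\mathsf{Start}$ has an $r$-path that begins at one of its successors and spells a faulty word. Otherwise we would obtain an accepting computation tree, by choosing successors with both moves at $\mathsf{And}$-nodes and one successor at the other nodes before $\mathsf{End}$. Fix such a path for each instance, with an accepting run of the automaton.

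With counting, predecessors are unique and instances of $\mathsf{Start}$ have none. So the paths are simple and disjoint, and the only $r$-edges between their nodes are those of the paths. Let $O$ consist of these nodes, interpret $Y,Y'$ by the runs, and leave $P$ empty. This expands $\I$ to a model of $\T$.

Without counting, first add a fresh copy of each path. Each copied node has the node label of its original, and the same edges to and from the nodes of $\I$. Consecutive copies are joined by $r$. Mapping copies to originals is a total bisimulation, also for inverses. Now let $O$ consist of the copies and proceed as before. In both cases $\I$ satisfies $\Gamma$, so $\T_1$ is an interpolant.

Suppose that the input is accepted. Write an accepting computation tree as a finite $r$-tree below a root in $\mathsf{Start}\sqcap\mathsf{End}$. Let $C_0$ be an \DL{ALC}-concept which says that $\mathsf{Start}$ holds and that every $r$-path from a successor spells a prefix of a branch of this tree. There are finitely many such prefixes and none is faulty. So $\T\models C_0\sqsubseteq P$, and $\Gamma$ contains $C_0\sqsubseteq(\exists g.)^j\top$ for all $j$.

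For $j\leq\infty$, let $\mathcal P_j$ be a $g$-path of length $j$ whose nodes have the letter $\mathsf{End}$. Let $\I_j$ be the computation tree with such a path starting at its root. The disjoint union of $\I_\infty$ and $\mathcal P_j$ expands to a model of $\T$.

Assume that $\T'$ is an interpolant of role depth $m$, and take a finite $j>2m+2$. Every $m$-ball of $\I_j$ occurs in $\I_\infty$ or in $\mathcal P_j$. So adding $\I_j$ to their union does not change which $u$-free $\Sigma$-concepts of depth at most $m$ are non-empty. Hence the enlarged union satisfies $\T'$. But it refutes $C_0\sqsubseteq(\exists g.)^{j+1}\top$, a contradiction.
\end{proof}

\end{document}
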